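# Descending without Estimating: Optimal Rates for Learning Counterfactual Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual distribution is an input distribution under which a fixed classifier treats a disadvantaged group as nearly as possible like a baseline group. Wang, Ustun and Calmon (2019) proved that the influence function gives the locally steepest direction toward such a distribution. They also bounded its estimation error by $O(\sqrt{k/n})$, given $n$ samples on $k$ inputs. We replace these local guarantees with global ones. For a single error rate, the entire descent path is exactly optimal. For any criterion based on the confusion matrix, we give an algorithm that competes with every distribution of density ratio at most $B$ at the rate

$$\frac{Bk}{n}+\sqrt{\frac{Bk}{n\log k}}.$$

For equalized odds and the false discovery rate, we prove a lower bound that matches in $n$, $k$, $B$ and the confidence level. Descent with estimated influence functions does not attain this rate.

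## 1. Introduction

A classifier can have different error rates on two groups because their inputs are distributed differently. Wang, Ustun and Calmon (2019), hereafter WUC, proposed to study such a gap through a *counterfactual distribution*, which is an input distribution for the disadvantaged group that makes the gap smallest.

Their main result (WUC, Prop. 2) identifies the best infinitesimal perturbation of the observed distribution. A second result (WUC, Prop. 5) bounds the error in estimating this direction by $O(\sqrt{(k+\log(1/\beta))/n})$, with probability $1-\beta$. Their algorithm follows the estimated direction repeatedly. This leaves two questions:

- Do locally optimal steps lead to a counterfactual distribution?
- How small can the true disparity of a distribution learned from $n$ samples be?

In this paper, we answer both.

**Contributions.**

1. We extend local optimality to the whole descent path, for statistical parity and for the false discovery, false negative and false positive rates (Proposition 1).
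2. We give a learning algorithm with a finite-sample guarantee for any function of the confusion matrix (Proposition 2). This is our main result.
3. We prove a matching lower bound for every sample size (Proposition 3). At fixed confidence, reaching a small disparity $\varepsilon$ takes $\Theta\big(Bk/\varepsilon+Bk/(\varepsilon^2\log k)\big)$ samples.
4. We show that descent with empirical influence functions can need order $k/\varepsilon^2$ samples, even when $B=2$ (Proposition 4).

**Use Cases.** The results concern audits with categorical features. With $d$ binary features we have $k=2^d$, so the saving in sample size has order $\min\{d,1/\varepsilon\}$. The algorithm handles several criteria at once and certifies the disparity of its output.

**Related Work.** Later work on black-box repair, such as Alghamdi et al. (2022) and Xian et al. (2023), adjusts the predictions on a fixed population. The results closest to ours come from three other areas.

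For linear objectives, the descent flow is known to follow the entropic regularization path (Alvarez et al., 2004; Müller et al., 2024). This is the statistical parity case of Proposition 1. We extend it to ratios by dividing the divergence by the denominator, a device related to those of Charnes and Cooper (1962) and Nock et al. (2016).

Learning with a linear objective is an offline bandit problem. From that literature we take pessimistic selection (Rashidinejad et al., 2021) and the observation that mixtures of arms are easier to evaluate than single arms (Zhang et al., 2024). For $k$ uniformly sampled arms of which half are optimal, Ji et al. (2026, App. B) bound the regret for large $n$ between $\Omega(\sqrt{k/(n\log k)})$ and $O(\sqrt{k\log k/n})$. Their lower bound anticipates one term of Proposition 3. Proposition 2 closes this gap at fixed confidence, and it also covers arbitrary sampling distributions, arbitrary means and nonlinear objectives.

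Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $k$ coins, each tossed $t$ times. The optimal error is $1/t+1/\sqrt{t\log k}$ for $t$ up to about $k^{2/9}$. Our rate has the same shape, but their estimators do not indicate which coins to select. Our weights are instead products of the kind used in online learning and betting (Cesa-Bianchi et al., 2007; Waudby-Smith and Ramdas, 2024).

## 2. Framework

In this section, we recall the setting of WUC and state the learning problem.

**Preliminaries.** The input $X$ takes values in a set $\mathcal X$ of size $k$, and the outcome $Y$ is binary. The *target group* has input distribution $P_0$ and regression function $\eta(x)=\Pr(Y=1\mid X=x)$, both unknown. A fixed classifier $h:\mathcal X\to[0,1]$ predicts $\hat Y=1$ with probability $h(X)$, independently of $Y$ given $X$.

Let $Z=(\hat Y,Y)$, and let $\mathcal S\subset\mathbb R^4$ be the simplex of distributions on $\{0,1\}^2$. Write $\phi_x\in\mathcal S$ for the law of $Z$ given $X=x$ in the target group. An input distribution $Q$ has *confusion matrix*

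$$\mathsf C(Q)=\sum_x Q(x)\phi_x .$$

We identify $\theta\in\mathbb R^4$ with a function $\theta(z)$ on $\{0,1\}^2$. The symbols $c$, $C$, $C_0$, $C_1$ and $\lesssim$ refer to positive universal constants.

**Disparity Metrics.** Each metric in Table 1 has the form

$$\mathsf M(Q)=\rho(Q)-\rho_{\rm base},\qquad \rho(Q)=\frac{\mathbb E_Q a}{\mathbb E_Q b},\qquad 0\le a\le b\le 1 .$$

Here $\rho_{\rm base}$ is the corresponding rate in the baseline group.

| Criterion | $a$ | $b$ |
|---|---|---|
| Statistical parity (SP) | $1-h$ | $1$ |
| False discovery rate (FDR) | $h(1-\eta)$ | $h$ |
| False negative rate (FNR) | $(1-h)\eta$ | $\eta$ |
| False positive rate (FPR) | $h(1-\eta)$ | $1-\eta$ |

*Table 1. Numerators and denominators of the four metrics.*

For a nonempty set $\mathcal I$ of these criteria, let

$$\mathsf M_{\mathcal I}(Q)=\max_{i\in\mathcal I}|\mathsf M_i(Q)|,\qquad \mu(Q)=\min_{i\in\mathcal I}\mathbb E_Q b_i ,$$

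with $\mathsf M_{\mathcal I}(Q)=1$ if $\mu(Q)=0$. Equalized odds corresponds to $\mathcal I=\{\mathrm{FNR},\mathrm{FPR}\}$. Note that $\mathsf M_{\mathcal I}(Q)$ depends on $Q$ only through $\mathsf C(Q)$.

We treat the baseline rates as known. If they are estimated, our bound on $\mathsf M_{\mathcal I}$ grows by at most twice the largest estimation error.

**Counterfactual Distributions.** A counterfactual distribution minimizes the absolute disparity over $Q$, with $h$ and $\eta$ held fixed. A *learner* sees $n$ independent pairs $(X_i,Z_i)$ from the target group and returns any distribution $\hat Q$ on $\mathcal X$. We compare it with the members of

$$\mathcal Q_B=\{Q: Q(x)\le BP_0(x)\text{ for all }x\},\qquad B\ge1 .$$

Every distribution on the support of $P_0$ belongs to some $\mathcal Q_B$. Our algorithm does not need to know $B$.

## 3. Methodology

In this section, we first analyze descent when the population is known. We then give a version that learns from data at the optimal rate.

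### 3.1 From a Descent Direction to a Descent Path

The influence function of a metric in Table 1 at $Q$ is $\psi_Q=(a-\rho(Q)b)/\mathbb E_Qb$ (WUC, Prop. 4). After absorbing $\mathbb E_Qb$ into the step size, the descent iteration of WUC and its continuous-time limit are

$$Q^{(j+1)}=\big(1-\epsilon(a-\rho(Q^{(j)})b)\big)Q^{(j)},\qquad \partial_t\log\frac{dQ_t}{dP_0}=-(a-\rho(Q_t)b). \tag{1}$$

Both start at $P_0$. We measure the cost of a perturbation by

$$J(Q)=D_{\rm KL}(Q\|P_0)/\mathbb E_Qb ,$$

with $J(Q)=\infty$ if $\mathbb E_Qb=0$. The next result does not require $\mathcal X$ to be finite.

**Proposition 1.** *Let $\mathsf M$ be a metric in Table 1 with $\mathbb E_{P_0}b>0$. The flow in (1) is $Q_t=e^{-ta+\sigma(t)b}P_0$, where $\sigma(t)$ is the unique number that gives total mass one. For every $t>0$ and every $Q$ with $J(Q)<\infty$,*

$$t\,\mathsf M(Q)+J(Q)=t\,\mathsf M(Q_t)+J(Q_t)+\frac{D_{\rm KL}(Q\|Q_t)}{\mathbb E_Qb}. \tag{2}$$

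*Hence $Q_t$ is the unique minimizer of $\mathsf M$ among all distributions of cost at most $J(Q_t)$. Moreover, for $0<\epsilon\le1/2$ and $T\ge1$,*

$$\mathsf M(Q_t)\le \mathsf M(Q)+\frac{J(Q)}t,\qquad \mathsf M(Q^{(T)})\le \mathsf M(Q)+\frac{J(Q)}{\epsilon T}+\epsilon .$$

WUC compare perturbations $(1+\epsilon f)P_0$ in which $f$ has mean zero and variance one. To leading order, all of these have cost $\epsilon^2/(2\mathbb E_{P_0}b)$. For these four metrics, their Proposition 2 is thus the infinitesimal case of ours.

Suppose that $\mathsf M(P_0)>0$ and that some $Q$ of finite cost has $\mathsf M(Q)<0$. Then the flow reaches zero disparity in finite time. By (2), it does so at the unique cheapest counterfactual distribution.

Convergence to a global minimum can fail for combinations of metrics.

**Example 1.** Let $\mathcal X=\{0,1\}$, $h(x)=x$, $\eta(0)=3/4$ and $\eta(1)=1/4$. Let the baseline FNR and FPR both be $1/3$. With $p=Q(1)$,

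$$\tfrac13\mathsf M_{\rm FNR}+\tfrac23\mathsf M_{\rm FPR}=\frac{1-p}{3-2p}+\frac{2p}{1+2p}-\frac13 .$$

This function vanishes at $p=0$, and it decreases to $1/3$ on $[0.9,1]$. Descent from $p=0.9$ therefore never gets below $1/3$.

### 3.2 Learning from Data

Each influence function above has the form $x\mapsto\langle\theta,\phi_x\rangle$ for some $\theta\in\mathbb R^4$. A single outcome $Z$ observed at $x$ gives the unbiased value $\theta(Z)$. We spend one fresh outcome on each descent step, so the product of the steps is unbiased too. The weight of one input can be very noisy, but this noise averages out over many inputs. To avoid the failure in Example 1, we try all directions on a grid and then mix the results.

Let $F:\mathcal S\to\mathbb R$ be a bounded objective, and define

$$F^+(p,r)=\sup\{F(p'):p'\in\mathcal S,\ \|p'-p\|_1<r\}.$$

For a failure probability $\beta\in(0,1)$, put

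$$L=\log\frac e\beta,\qquad \gamma=1+\frac12\log\Big(1+\frac kL\Big),\qquad R=\frac{B(k+L)}{n}+\sqrt{\frac{B(k+L)}{n\gamma}} .$$

**Algorithm 1 (Descent with Fresh Outcomes).** The inputs are the sample, $F$ and $\beta$.

1. *Split.* If $x$ occurs $N_x$ times, let $m_x=\lfloor N_x/2\rfloor$. Call its first $m_x$ outcomes $Z_{x,1},\dots,Z_{x,m_x}$, and reserve the next $m_x$ for auditing. Let $\mathcal X'=\{x:m_x\ge1\}$. If this set is empty, return any distribution.

2. *Descend.* Let $\Theta=[-1,1]^4\cap\frac1{10n}\mathbb Z^4$. For $x\in\mathcal X'$ and $\theta\in\Theta$, compute
$$W_x(\theta)=\prod_{t=1}^{m_x}\big(1+\epsilon_x\theta(Z_{x,t})\big),\qquad \epsilon_x=\tfrac12\min\{1,\sqrt{\gamma/m_x}\}.$$

3. *Collect.* Let $\mathcal A$ be the family of distinct nonempty sets $\{x\in\mathcal X':W_x(\theta)>s\}$, over $\theta\in\Theta$ and $s\ge0$. For $A\in\mathcal A$, put $m(A)=\sum_{x\in A}m_x$ and $Q_A(x)=m_x\mathbb 1\{x\in A\}/m(A)$.

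4. *Audit.* Let $\hat p_A$ be the empirical law of the $m(A)$ reserved outcomes in $A$. Put $r_A=\sqrt{2\ell/m(A)}$, where $\ell=\log(48|\mathcal A|/\beta)$.

5. *Mix.* For a distribution $\pi$ on $\mathcal A$, let $Q_\pi$, $\hat p_\pi$ and $r_\pi$ be the $\pi$-averages of $Q_A$, $\hat p_A$ and $r_A$. Return $\hat Q=Q_{\hat\pi}$, where $\hat\pi$ minimizes $F^+(\hat p_\pi,r_\pi)$.

Steps 1–4 take polynomial time. Step 5 is an optimization over a polytope in $\mathbb R^5$. Its minimum is attained because $F^+$ is lower semicontinuous.

**Proposition 2.** *For all $n$, $k$, $B\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$F(\mathsf C(\hat Q))\le F^+(\hat p_{\hat\pi},r_{\hat\pi})\le \inf_{Q\in\mathcal Q_B}F^+(\mathsf C(Q),C_0R). \tag{3}$$

*In particular, when the objective is $\mathsf M_{\mathcal I}$,*

$$\mathsf M_{\mathcal I}(\hat Q)\le\inf_{Q\in\mathcal Q_B}\Big\{\mathsf M_{\mathcal I}(Q)+\frac{C_0R}{\mu(Q)}\Big\}. \tag{4}$$

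Nothing is assumed about $P_0$, $\eta$ or $h$, and $F$ need not be convex. The middle term of (3) is computed from the data, so it serves as a certificate.

## 4. Optimality

In this section, we show that the rate $R$ cannot be improved, and that descent with estimated influence functions misses it.

**Proposition 3.** *Let $\mathcal I$ contain FDR, or at least two of SP, FNR and FPR. Let $n\ge1$, $k\ge3$, $B\ge2$ and $0<\beta\le1/100$. For every learner, possibly randomized, there is an instance in which some $Q^*\in\mathcal Q_B$ has $\mathsf M_{\mathcal I}(Q^*)=0$ and $\mu(Q^*)\ge1/2$, while*

$$\Pr\big(\mathsf M_{\mathcal I}(\hat Q)\ge c\min\{1,R\}\big)>\beta .$$

Over the instances that have such a $Q^*$, the minimax disparity at confidence $1-\beta$ is therefore of order $\min\{1,R\}$, uniformly in all four parameters.

Define the *plug-in flow* as the flow in (1) with $P_0$ and $\eta$ replaced by their empirical versions, stopped when the empirical disparity first becomes nonpositive. This is the continuous-time form of WUC's procedure, with the estimator from their Proposition 5 and a stop at empirical parity.

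**Proposition 4.** *For all sufficiently large $k$ and all $n\ge k$, there is an instance in which some $Q^*\in\mathcal Q_2$ has $\mathsf M_{\rm FDR}(Q^*)=0$ and $\mu(Q^*)=1$. On this instance, the output of the plug-in flow has $\mathsf M_{\rm FDR}\ge c\sqrt{k/n}$ with probability at least $1-C/k$.*

On the same instance, Algorithm 1 achieves $O\big(k/n+\sqrt{k/(n\log k)}\big)$ at any fixed confidence. This is $o(\sqrt{k/n})$ whenever $k$ and $n/k$ both grow.

## 5. Conclusion

For a single error rate, distributional descent is optimal along its whole path. With finite data, using a fresh outcome at each step and then mixing the results attains the minimax rate for learning a counterfactual distribution.

**Limitations.** Our guarantees concern the disparity of a distribution as WUC define it, in which outcomes follow $\eta$ at the new inputs. For a preprocessor that changes features and leaves outcomes unchanged, they carry over to SP but not automatically to the other metrics. The output $\hat Q$ need not lie in $\mathcal Q_B$. We do not claim that $R$ is optimal for SP, FNR or FPR alone. We also do not treat WUC's distribution alignment metric with $\lambda>0$, which is not a function of the confusion matrix. Constants are not optimized, and we report no experiments.

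## References

- Alghamdi, Hsu, Jeong, Wang, Michalak, Asoodeh and Calmon. Beyond Adult and COMPAS: Fair multi-class prediction via information projection. NeurIPS, 2022.
- Alvarez, Bolte and Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
- Cesa-Bianchi, Mansour and Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Charnes and Cooper. Programming with linear fractional functionals. *Naval Res. Logist. Quart.*, 1962.
- Ji, Di, Zhao, Zhao and Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.
- Müller, Çaycı and Montúfar. Fisher–Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.
- Nock, Menon and Ong. A scaled Bregman theorem with applications. NeurIPS, 2016.
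- Rashidinejad, Zhu, Ma, Jiao and Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- Tian, Kong and Valiant. Learning populations of parameters. NeurIPS, 2017.
- Vinayak, Kong, Valiant and Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Wang, Ustun and Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. ICML, 2019. arXiv:1901.10501.
- Waudby-Smith and Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.
- Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- Xian, Yin and Zhao. Fair and optimal classification via post-processing. ICML, 2023.
- Zhang, Zhai and Zanette. Is offline decision making possible with only few samples? arXiv:2402.15703, 2024.

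## A. Omitted Proofs

### A.1 Proof of Proposition 1

The function $\Phi(t,s)=\mathbb E_{P_0}e^{-ta+sb}$ is smooth and strictly increasing in $s$. Since $0\le a\le b$, we have $\Phi(t,0)\le1\le\Phi(t,t)$. So $\sigma(t)$ exists and is unique. Implicit differentiation gives $\sigma'(t)=\rho(Q_t)$, so $Q_t$ solves (1). Conversely, integrating (1) shows that any solution has a density of the form $e^{-ta+sb}$, which forces $s=\sigma(t)$.

For $Q$ of finite cost,

$$D_{\rm KL}(Q\|P_0)-D_{\rm KL}(Q\|Q_t)=\mathbb E_Q[-ta+\sigma(t)b]=(\sigma(t)-t\rho(Q))\,\mathbb E_Qb .$$

Divide by $\mathbb E_Qb$, and subtract the resulting identity for $Q=Q_t$. This gives (2). The optimality of $Q_t$ and the first rate follow, because $J(Q_t)\ge0$ and $D_{\rm KL}(Q\|Q_t)>0$ unless $Q=Q_t$.

For the iteration, put $\rho_j=\rho(Q^{(j)})$ and $d_j=a-\rho_jb$. Then $|d_j|\le b\le1$ and $\mathbb E_{Q^{(j)}}d_j=0$, so every iterate is a probability distribution. Also,

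$$\mathbb E_{Q^{(j+1)}}d_j=-\epsilon\,\mathbb E_{Q^{(j)}}d_j^2\le0,$$

so $\rho_{j+1}\le\rho_j$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $d_j^2\le b$, we get

$$D_{\rm KL}(Q\|P_0)\ge\sum_{j<T}\mathbb E_Q\log(1-\epsilon d_j)\ge T\big(\epsilon(\rho_T-\rho(Q))-\epsilon^2\big)\mathbb E_Qb .$$

Rearranging gives the second rate. ∎

### A.2 Proof of Proposition 2

Put $H=e^\gamma$ and $V_x(\theta)=\min\{W_x(\theta),H\}$. The choice of $\gamma$ ensures that

$$H\gamma^2(L+\log k)\lesssim k+L. \tag{5}$$

To see this, let $y=1+k/L$. Then $H=e\sqrt y$ and $\gamma^3\lesssim\sqrt y$. Since $L\ge1$, we also have $L+\log k\le2L+\log y\le2L\gamma$. The left side of (5) is therefore $\lesssim Ly=k+L$.

We use four lemmas. The first compares the counts with $P_0$.

**Lemma 1.** *With probability at least $1-\beta/3$,*

$$\sum_x\big(P_0(x)-4m_x/n\big)_+\le4(k+L)/n.$$

*Proof.* For $U\subseteq\mathcal X$, the count $N(U)=\sum_{x\in U}N_x$ is binomial. Hence

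$$\mathbb E\,e^{nP_0(U)/2-N(U)}\le e^{nP_0(U)(1/e-1/2)}\le1 .$$

By Markov's inequality and a union bound, with probability at least $1-\beta/3$ every $U$ satisfies

$$nP_0(U)-2N(U)\le2k\log2+2\log(3/\beta).$$

Now use $N(U)\le2m(U)+k$, and take $U=\{x:P_0(x)>4m_x/n\}$. ∎

In Lemmas 2–4 we condition on $X_1,\dots,X_n$. The outcomes are then independent, and those at $x$ have law $\phi_x$.

**Lemma 2.** *We have $\ell\lesssim L+\log k$. With probability at least $1-\beta/3$, every $A\in\mathcal A$ satisfies $\|\hat p_A-\mathsf C(Q_A)\|_1<r_A$.*

*Proof.* We use the following published fact. A family of subsets of a Euclidean space that is defined by one first-order formula in the real exponential field, with finitely many real parameters, has finite VC dimension (Wilkie, 1996; Laskowski, 1992).

Apply it to the sets

$$\Big\{(\nu,\epsilon)\in\mathbb R^4\times(0,\tfrac12]:\ \exp\Big(\sum_z\nu(z)\log(1+\epsilon\theta(z))\Big)>s\Big\},$$

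indexed by $\theta\in[-1,1]^4$ and $s\ge0$. Their VC dimension $d_0$ is a universal constant. Represent each $x\in\mathcal X'$ by the point $(\nu_x,\epsilon_x)$, where $\nu_x(z)=\#\{t:Z_{x,t}=z\}$. Every member of $\mathcal A$ is cut out by one of these sets. Sauer's lemma gives $|\mathcal A|\le(k+1)^{d_0}$, which proves the first claim.

The reserved outcomes are independent of $\mathcal A$. For each $A$ and each $\omega\in\{\pm1\}^4$, Hoeffding's inequality gives

$$\Pr\big(\langle\omega,\hat p_A-\mathsf C(Q_A)\rangle\ge r_A\mid\mathcal A\big)\le e^{-\ell}.$$

A union bound over the $16|\mathcal A|$ pairs proves the second claim. ∎

The next lemma shows that the weights keep inputs with positive drift and suppress inputs with negative drift.

**Lemma 3.** *Fix $\theta\in\Theta$ and $\tau,u>0$. Write $g_x=\langle\theta,\phi_x\rangle$ and $V_x=V_x(\theta)$. Fix sets $G\subseteq\{x\in\mathcal X':g_x\ge\tau\}$ and $D\subseteq\{x\in\mathcal X':g_x\le-\tau\}$, and numbers $0\le\alpha_x\le g_x$ for $x\in G$. With probability at least $1-3e^{-u}$,*

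$$\sum_{x\in G}m_xV_x\alpha_x\ge\frac13\sum_{x\in G}m_x\alpha_x-C\mathcal E,\qquad \sum_{x\in D}m_xV_x|g_x|\le C\mathcal E,$$

*where $\mathcal E=k+k/(\gamma\tau)+H\gamma u/\tau$.*

*Proof.* Let $\lambda_x=\epsilon_xm_x$. We first show that, for $x\in D$,

$$m_x|g_x|e^{-\lambda_x|g_x|/2}\le 2+\frac9{\gamma\tau}. \tag{6}$$

If $m_x\le\gamma$, then $\lambda_x=m_x/2$, and (6) follows from $ye^{-y/4}\le2$. Otherwise $m_x=4\lambda_x^2/\gamma$. With $y=\lambda_x|g_x|$, the left side then equals $4y^2e^{-y/2}/(\gamma|g_x|)$, which is at most $9/(\gamma\tau)$.

Call $x\in G\cup D$ *near* if $m_xg_x^2\le32\gamma$, and *far* otherwise.

*Near inputs.* Their terms in both sums are independent and lie in $[0,M]$, where $M=32\gamma H/\tau$. For a random variable $\xi\in[0,M]$, convexity gives

$$\mathbb Ee^{\pm\xi/M}\le\exp\big((e^{\pm1}-1)\mathbb E\xi/M\big).$$

So a sum $\Sigma$ of independent such terms satisfies each of the following with probability at least $1-e^{-u}$:

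$$\Sigma\le2\,\mathbb E\Sigma+Mu,\qquad \Sigma\ge\tfrac12\mathbb E\Sigma-Mu. \tag{7}$$

For $x\in D$, we have $\mathbb EV_x\le\mathbb EW_x=(1+\epsilon_xg_x)^{m_x}\le e^{-\lambda_x|g_x|}$. By (6) and (7), the near inputs of $D$ contribute at most $C\mathcal E$.

For $x\in G$, we have $\mathbb EW_x\ge1$. Thus $U_x=W_x/\mathbb EW_x$ satisfies $U_x\le W_x$, and

$$\mathbb EU_x^2=\Big(1+\frac{\epsilon_x^2\operatorname{Var}\theta(Z_{x,1})}{(1+\epsilon_xg_x)^2}\Big)^{m_x}\le e^{\epsilon_x^2m_x}\le H .$$

Since $\min\{y,H\}\ge y-y^2/(4H)$, it follows that $\mathbb EV_x\ge3/4$. By (7), the near inputs of $G$ contribute at least $\frac38\sum m_x\alpha_x-Mu$, where the sum runs over those inputs.

*Far inputs.* Let $\hat g_x=m_x^{-1}\sum_t\theta(Z_{x,t})$. Call a far input *misleading* if $|\hat g_x-g_x|>|g_x|/2$. By Hoeffding's inequality, this has probability at most $2e^{-m_xg_x^2/8}$. Let $\Xi$ be the sum of $m_xg_x^2$ over the misleading inputs. Then

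$$\mathbb Ee^{\Xi/16}\le\prod_{x\text{ far}}\big(1+2e^{-m_xg_x^2/16}\big)\le\exp(2ke^{-2\gamma}).$$

So $\Xi\le32ke^{-2\gamma}+16u$ with probability at least $1-e^{-u}$. On this event,

$$H\sum_{x\text{ misleading}}m_x|g_x|\le H\,\Xi/\tau\lesssim\mathcal E .$$

The misleading inputs therefore affect either claimed inequality by at most $C\mathcal E$.

Finally, let $x$ be far and not misleading. If $x\in D$, then $W_x\le e^{\lambda_x\hat g_x}\le e^{-\lambda_x|g_x|/2}$, so (6) bounds its term. If $x\in G$, then $g_x>\sqrt{32\gamma/m_x}\ge2\epsilon_x$. Hence $\log W_x\ge\lambda_x(\hat g_x-\epsilon_x)\ge0$, and $V_x\ge1$. Adding all the contributions proves the lemma. ∎

We now pass to all directions at once. A union bound over $\Theta$ would introduce a $\log n$ term, so we use a finite set whose size depends only on $k$.

**Lemma 4.** *Fix $\Delta\in[1/n,1]$. With probability at least $1-\beta/3$, for every $\vartheta\in[-4,4]^4$ there is a $\theta\in\Theta$ such that $f_x=\langle\vartheta,\phi_x\rangle$ satisfies*

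$$\sum_{x\in\mathcal X'}m_xV_x(\theta)f_x\ge\frac13\sum_{x:f_x\ge\Delta}m_xf_x-C\Big(k+\frac{k+L}{\gamma\Delta}\Big).$$

*Proof.* Consider the hyperplanes $\langle\cdot,\phi_x\rangle=0$ and $\langle\cdot,\phi_x\rangle=\Delta$ for $x\in\mathcal X'$, together with the eight hyperplanes that bound the cube $[-4,4]^4$. Let $\mathcal V$ be the set of points of the cube that are the unique intersection point of four of them. Then $|\mathcal V|\le(2k+8)^4$.

Fix a tuple $(v_1,\dots,v_5)\in\mathcal V^5$ with average $\bar v$. Put $f^i_x=\langle v_i,\phi_x\rangle$ and $\bar f_x=\langle\bar v,\phi_x\rangle$, and define

$$G=\{x\in\mathcal X':\min_if_x^i\ge\Delta\},\qquad D=\{x\in\mathcal X':\max_if_x^i\le0\}.$$

Obtain $\theta\in\Theta$ by rounding each coordinate of $(\bar v-\frac\Delta2\mathbf 1)/5$ to a nearest grid value. Each rounding error is at most $1/(20n)\le\Delta/20$. Therefore $g_x=\langle\theta,\phi_x\rangle$ satisfies

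$$\bar f_x-3\Delta/4\le5g_x\le\bar f_x-\Delta/4 .$$

On $G\cup D$, the five numbers $f_x^i$ share a sign, so $|f^i_x|\le5|\bar f_x|$. It follows that:

- on $G$, we have $g_x\ge\bar f_x/20\ge\Delta/20$ and $0\le f_x^i\le100g_x$;
- on $D$, we have $g_x\le-\Delta/20$ and $|f_x^i|\le25|g_x|$.

Apply Lemma 3 to every tuple and every $i$, with $\tau=\Delta/20$, $\alpha_x=f^i_x/100$ and $u=\log(45(2k+8)^{20}/\beta)$. By (5), $H\gamma u\lesssim(k+L)/\gamma$. So with probability at least $1-\beta/3$, all tuples and all $i$ satisfy

$$\sum_{x\in G\cup D}m_xV_x(\theta)f_x^i\ge\frac13\sum_{x\in G}m_xf_x^i-C\Big(k+\frac{k+L}{\gamma\Delta}\Big). \tag{8}$$

Here $\theta$, $G$ and $D$ depend on the tuple but not on $i$.

Now let $\vartheta$ be given. Consider the polytope of points $v$ in the cube such that, for all $x\in\mathcal X'$, we have $\langle v,\phi_x\rangle\ge\Delta$ if $f_x\ge\Delta$, and $\langle v,\phi_x\rangle\le0$ if $f_x\le0$. It contains $\vartheta$, and its vertices lie in $\mathcal V$. By Carathéodory's theorem, $\vartheta$ is a convex combination of five of these vertices, with repetitions allowed.

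For that tuple, $G=\{x\in\mathcal X':f_x\ge\Delta\}$ and $D=\{x\in\mathcal X':f_x\le0\}$. One inclusion in each case comes from the definition of the polytope, and the other from convexity. Average (8) over $i$ with the coefficients of the convex combination. The inputs outside $G\cup D$ have $f_x>0$, so including them only increases the left side. ∎

**Proof of Proposition 2.** The simplex has $\ell_1$-diameter 2, so the comparison with $Q$ is trivial if $C_0R>2$. In that case the certificate follows from Lemma 2, and we read it as $\sup F$ if the algorithm stops at Step 1.

Assume now that $C_0R\le2$, with $C_0$ large, and put

$$\Delta=\sqrt{B(k+L)/(n\gamma)}.$$

Then $n>k$, so $\mathcal X'$ and $\mathcal A$ are nonempty. Since $\gamma\le k+L$, we also have $1/n\le\Delta\le1$. We work on the events of Lemmas 1, 2 and 4, which hold together with probability at least $1-\beta$.

*Step 1: linear objectives.* Fix $\omega\in[-1,1]^4$, and define

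$$v=\max\Big\{-2,\ \max_{A\in\mathcal A}\big(\langle\omega,\mathsf C(Q_A)\rangle-2r_A\big)\Big\},\qquad f_x=\langle\omega,\phi_x\rangle-v-\Delta .$$

Then $f_x=\langle\vartheta,\phi_x\rangle$ for $\vartheta=\omega-(v+\Delta)\mathbf 1\in[-3,3]^4$. By the definition of $v$, every $A\in\mathcal A$ satisfies

$$\sum_{x\in A}m_xf_x\le2\sqrt{2\ell\, m(A)}-\Delta\, m(A)\le2\ell/\Delta .$$

The same bound holds for the empty set. Since $V_x(\theta)=\int_0^H\mathbb 1\{W_x(\theta)>s\}\,ds$, integrating over $s$ gives, for every $\theta\in\Theta$,

$$\sum_{x\in\mathcal X'}m_xV_x(\theta)f_x\le\frac{2H\ell}\Delta\lesssim\frac{k+L}{\gamma\Delta}.$$

The last step uses Lemma 2 and (5). Comparing with Lemma 4, we obtain

$$\sum_{x:f_x\ge\Delta}m_xf_x\lesssim k+\frac{k+L}{\gamma\Delta}.$$

For any $Q\in\mathcal Q_B$, Lemma 1 and $f_x\le3$ now give

$$\sum_xQ(x)f_x\le\Delta+B\sum_{x:f_x\ge\Delta}P_0(x)f_x\le\Delta+\frac{4B}n\sum_{x:f_x\ge\Delta}m_xf_x+\frac{12B(k+L)}n\lesssim R,$$

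because $B(k+L)/(n\gamma\Delta)=\Delta$. Hence $\langle\omega,\mathsf C(Q)\rangle-v\le C_1R$, where $C_1$ does not depend on $C_0$.

Take $C_0>2C_1$. Then $C_1R<1$, which forces $v>-2$. So $v$ equals the inner maximum in its definition.

*Step 2: general objectives.* Step 1 shows that, for every $Q\in\mathcal Q_B$,

$$\max_{\omega\in[-1,1]^4}\ \min_\pi\ \big\{\langle\omega,\mathsf C(Q)-\mathsf C(Q_\pi)\rangle+2r_\pi\big\}\le C_1R .$$

The expression in braces is affine in each of $\omega$ and $\pi$. By the minimax theorem, some $\pi$ satisfies

$$\|\mathsf C(Q)-\mathsf C(Q_\pi)\|_1+2r_\pi\le C_1R .$$

By Lemma 2, every mixture $\pi'$ satisfies $\|\hat p_{\pi'}-\mathsf C(Q_{\pi'})\|_1<r_{\pi'}$. Taking $\pi'=\hat\pi$ gives the first inequality in (3). Taking $\pi'=\pi$ shows that the ball of radius $r_\pi$ about $\hat p_\pi$ lies inside the ball of radius $C_1R$ about $\mathsf C(Q)$. Therefore

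$$F^+(\hat p_{\hat\pi},r_{\hat\pi})\le F^+(\hat p_\pi,r_\pi)\le F^+(\mathsf C(Q),C_0R),$$

which completes the proof of (3).

*Step 3: ratio metrics.* Each rate has the form $s/(s+t)$, where $s$ and $t$ are sums of disjoint sets of entries of the confusion matrix. For two matrices $p,p'$ with positive denominators,

$$\Big|\frac{s'}{s'+t'}-\frac s{s+t}\Big|=\frac{|s'(t-t')+t'(s'-s)|}{(s+t)(s'+t')}\le\frac{\|p-p'\|_1}{s+t}.$$

If $s'+t'=0$, the right side is at least 1, which covers our convention for undefined rates. So (3) implies (4). ∎

### A.3 Proof of Proposition 3

**The instances.** Take an integer $1\le K\le(k-1)/2$ and a number $0<\delta\le1/2$. All baseline rates equal $1/2$. The inputs are as follows.

- Input $0$ has $h=0$ and $\eta=1/2$. Any surplus inputs are copies of it with mass zero.
- Inputs $1,\dots,2K$ have $h=1$. Of these, $K$ are *good*, with $\eta=1/2$, and $K$ are *bad*, with $\eta=(1-\delta)/2$.

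Each good input has mass $1/(2BK)$. Each bad input will have mass at most $1/(BK)$. Input $0$ receives the remaining mass, which is at least $1-3/(2B)\ge1/(2B)$.

Let $Q^*$ put mass $1/2$ on input $0$ and spread the rest evenly over the good inputs. Then $Q^*\in\mathcal Q_B$, and its confusion matrix is uniform. So $\mathsf M_{\mathcal I}(Q^*)=0$ and $\mu(Q^*)\ge1/2$.

For any $Q$, let $p=Q(h=1)$ and $\kappa(Q)=Q(\text{bad})/p$, with $\kappa=1$ if $p=0$. We claim that

$$\mathsf M_{\mathcal I}(Q)\ge\delta\kappa(Q)/20. \tag{9}$$

Put $\xi=\delta\kappa(Q)$. The FDR gap is $\xi/2$ if $p>0$, and it is 1 by convention if $p=0$. If $p\in\{0,1\}$, the other three gaps have absolute value $1/2$.

Otherwise, let $z=\log\frac p{1-p}$. Up to sign, the log-odds of the SP, FNR and FPR rates are

$$z,\qquad z+\log(1-\xi),\qquad z+\log(1+\xi).$$

Any two of these differ by at least $\xi/2$, so one of the two has absolute value at least $\xi/4$. The corresponding rate differs from $1/2$ by at least $\frac12\tanh(\xi/8)\ge\xi/20$. This proves (9).

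In the first two constructions below, the bad set is random and $K=\lfloor(k-1)/2\rfloor\ge k/4$. Call a dataset *ambiguous* if each of the inputs $1,\dots,2K$ is bad with posterior probability at least $1/3$. Given such a dataset, $\kappa(\hat Q)\in[0,1]$ has posterior mean at least $1/3$. It is therefore at least $1/6$ with posterior probability at least $1/5$. Hence

$$\Pr\big(\mathsf M_{\mathcal I}(\hat Q)\ge\delta/120\big)\ge\tfrac15\Pr(\text{ambiguous}). \tag{10}$$

A lower bound on this average probability also holds for some fixed bad set.

**The term $Bk/n$.** Choose the bad set uniformly among the $K$-subsets of $\{1,\dots,2K\}$. Give each of these $2K$ inputs mass $1/(2BK)$, on which $Y$ is a fair coin. Give each bad input an extra mass $\delta/(2BK(1-\delta))$, on which $Y=0$. The bad inputs then have $\eta=(1-\delta)/2$, as required. We tell the learner which samples came from the extra mass, which can only help it.

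Let $\delta=\min\{1/2,BK/(4n)\}$. The expected number of extra samples is at most $n\delta/B\le K/4$. So with probability at least $1/2$, they reveal $j\le K/2$ distinct bad inputs.

The posterior is uniform over the $K$-subsets that contain the revealed inputs. Each other input is then bad with probability $(K-j)/(2K-j)\ge1/3$, so the dataset is ambiguous. By (10), the disparity is at least $c\min\{1,Bk/n\}$ with probability at least $1/10>\beta$.

**The term $\sqrt{Bk/(n\gamma)}$.** We may assume $n\ge Bk\gamma$, since otherwise this term is at most $Bk/n$. We may also assume $L\le k$, since otherwise it is at most $\sqrt{BL/n}$, which is treated below.

Give each of the inputs $1,\dots,2K$ mass $1/(2BK)$, and group them into $K$ pairs. Choose the bad member of each pair by an independent fair coin.

Draw $N\sim\mathrm{Poisson}(8n)$ samples. Run the learner on the first $n$ of them, with an arbitrary output if $N<n$. Since $n\ge L$,

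$$\Pr(N<n)\le e^n\,\mathbb Ee^{-N}\le e^{-4n}\le\beta .$$

The pairs are now independent. Let $m=8n/(BK)\ge\gamma$. Within a pair, the four counts of (input, outcome) are independent Poisson variables. Their means are $m/4$ and $m/4$ for the good input, and $m(1-\delta)/4$ and $m(1+\delta)/4$ for the bad input. The log-likelihood ratio of the true assignment against the swapped one is

$$\Lambda=-\log(1-\delta)\,(N_{\rm good,1}-N_{\rm bad,1})+\log(1+\delta)\,(N_{\rm bad,0}-N_{\rm good,0}).$$

Set $s=20\sqrt{m\gamma}$ and $\delta=1/(400\sqrt{m\gamma})$. If all four counts are within $s$ of their means, then

$$|\Lambda|\le8\delta s+m\delta^2<\log2 .$$

In that case both members of the pair are bad with posterior probability at least $1/3$. By the Poisson tail bound, the condition on the counts fails with probability

$$q\le8\exp\Big(-\frac{s^2}{2(m+s)}\Big)\le8e^{-9\gamma}.$$

Since $e^{2\gamma}\ge k/L$ and $\gamma\ge1$, we have $Kq\le8e^{-7}L\le L/100$. Thus

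$$\Pr(\text{ambiguous})\ge(1-q)^K\ge e^{-2Kq}\ge e^{-L/50}.$$

By (10), the learner with $n$ samples has disparity at least $\delta/120\ge c\sqrt{Bk/(n\gamma)}$ with probability at least $\frac15(\beta/e)^{1/50}-\beta$. This exceeds $\beta$ when $\beta\le1/100$.

**The term $\sqrt{BL/n}$.** Take $K=1$, and give inputs 1 and 2 mass $1/(2B)$ each. Let $\delta=\frac12\min\{1,\sqrt{BL/n}\}$. The two choices of the bad input give sample distributions whose KL divergence is

$$\frac{n\delta}{4B}\log\frac{1+\delta}{1-\delta}\le\frac{n\delta^2}B\le\frac L4 .$$

For any $Q$, the values of $\kappa(Q)$ in the two instances sum to at least 1. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-D_{\rm KL}(P\|P')}$ for every event $E$. So in one of the two instances,

$$\Pr(\kappa(\hat Q)\ge1/2)\ge\tfrac14e^{-L/4}>\beta .$$

By (9), the disparity on this event is at least $c\min\{1,\sqrt{BL/n}\}$.

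Finally, $\min\{1,R\}$ is at most a constant times the largest of the three terms, each truncated at 1. Choosing the corresponding construction completes the proof. ∎

### A.4 Proof of Proposition 4

Let $h\equiv1$. Input $0$ has mass $1/2$ and $\eta(0)=1/2+\delta$, where $\delta$ is chosen below. The other $k-1$ inputs share the remaining mass equally and have $\eta=1/2$. The baseline FDR is $1/2-\delta$. Then

$$\mathsf M_{\rm FDR}(Q)=\delta(1-Q(0)),$$

and the point mass at $0$ serves as $Q^*$.

Let $\hat P_0$ and $\hat\eta$ be the empirical versions of $P_0$ and $\eta$. Put $y_x=\hat\eta(x)-1/2$, with $y_x=0$ for unobserved inputs. By Proposition 1, the plug-in flow is $\hat Q_t(x)\propto\hat P_0(x)e^{ty_x}$. It stops at the first time $t^*$ at which $\mathbb E_{\hat Q_t}y\ge\delta$.

Define

$$T=\sum_{x\ne0}\hat P_0(x)(y_x)_+ .$$

The law of $T$ does not depend on $\delta$. For $x\ne0$, Khintchine's inequality gives $\mathbb E[N_x(y_x)_+\mid N_x]\ge c\sqrt{N_x}$. Since $\mathbb EN_x\ge n/(2k)\ge1/2$, the Paley–Zygmund inequality gives $\mathbb E\sqrt{N_x}\ge c\sqrt{n/k}$. Hence $\mathbb ET\ge c\sqrt{k/n}$.

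Changing one sample changes $T$ by at most $1/n$, so $\operatorname{Var}T\le1/n$ by the Efron–Stein inequality.

Set $\delta=\mathbb ET/(2e)$. Then $\delta<1/2$ and $n\delta^2\ge ck$. Let $\bar y$ be the average of $Y_i-1/2$ over the samples with $X_i\ne0$. By Chebyshev's inequality, with probability at least $1-C/k$,

$$T\ge e\delta,\qquad \tfrac14\le\hat P_0(0)\le\tfrac34,\qquad y_0\le2\delta,\qquad \bar y\ge-\delta .$$

We work on this event. The function $\Psi(t)=\log\mathbb E_{\hat P_0}e^{ty}$ is convex and vanishes at $0$. Since $e^u\ge u_+$,

$$\mathbb E_{\hat Q_{1/\delta}}y=\Psi'(1/\delta)\ge\delta\,\Psi(1/\delta)\ge\delta\log(T/\delta)\ge\delta .$$

Hence $t^*\le1/\delta$.

At time $t^*$, input $0$ has unnormalized weight at most $e^2$. By Jensen's inequality, the other inputs have total weight at least $\frac14e^{t^*\bar y}\ge1/(4e)$. Therefore

$$\mathsf M_{\rm FDR}(\hat Q_{t^*})\ge\frac{\delta}{1+4e^3}\ge c\sqrt{k/n}.\qquad ∎$$
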